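# THE SCALES ON WHICH MATCHED SETS CAN COMBINE ESTIMATES OF CONDITIONAL TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

Competing estimates of a conditional treatment effect can be combined by scoring them on matched pairs. For a binary response, however, the effect is often reported as $g(f_t)-g(f_c)$, where $f_t$ and $f_c$ are success probabilities and $g$ is a link function. This article asks for which analytic links such a combination is possible. We observe $n$ exactly matched sets of $r$ treated and $s$ control units, and $f_t,f_c$ are arbitrary functions with values in a compact subinterval of $(0,1)$. If $\min(r,s)$ is below a threshold $d$ determined by $g$, no method is uniformly consistent, even when one of two candidates is correct. The threshold is finite exactly when $g^{-1}$ has an algebraic addition theorem, which excludes the probit link. At or above the threshold, the minimax risk for $J\le e^n$ candidates, the best of which has squared error at most $\varepsilon\le1$, is at least of order $\varepsilon^{\min(1,2/k)}+(\log J/n)^{1/k}$, where $k$ is the algebraic degree of $g'$. We attain this order on all sufficiently short intervals away from finitely many points. For the identity, log, logit, arcsine, and rational power links, we attain it on every interval.

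## 1. INTRODUCTION

Studies of heterogeneous treatment effects in medicine, marketing, and labor economics often have a binary response. The analyst must then choose a scale, such as the risk difference, the log odds ratio, or a difference of probit indices. Several estimates of the effect on that scale are usually available, and one would like to do about as well as the best of them. Yang (2004) calls this goal combining for adaptation.

Rolling, Yang, and Velez (2019) pursue this goal for differences of means. Their method, TEEM, scores each candidate against the response differences in treatment-control pairs. In a matched design the baseline response cancels from these differences, so it need not be estimated. Lan and Syrgkanis (2024) use a doubly robust loss instead, and obtain a remainder of order $\log J/n$ plus terms involving nuisance estimation errors. Yadlowsky, Pellegrini, Lionetto, Braune, and Tian (2021) and Ge and Díaz (2026) study ratio scales, also through estimated nuisance functions.

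The cancellation behind TEEM raises two questions. On which scales can pairs, or larger matched sets, evaluate candidates when the baseline cannot be estimated? And when they can, is the price of combining always $\log J/n$?

We show that pairs suffice exactly when $1/g'$ is a polynomial of degree at most two, and that adding controls to a single treated unit never enlarges this class. Sets with several units in each arm reach further, but only within the class of functions in Weierstrass's theorem on algebraic addition laws. The price also varies. On Cohen's arcsine scale it is $\sqrt{\log J/n}$ for every fixed set size with at least two units per arm. On the cube root scale, three units per arm allow a combination to inherit consistency from a candidate, yet no oracle inequality with a vanishing remainder holds, whatever its leading constant.

The closest earlier work concerns binary panel models with fixed effects. Chamberlain (2010) shows that with two periods, bounded regressors, and errors supported on the real line, a common slope is identified only under the logit link. Davezies, D'Haultfœuille, and Mugnier (2023) find further identifiable links with three or more periods, and Bonhomme (2012) gives a general method for constructing moment restrictions that are free of the fixed effect. We borrow from this literature the idea that identification forces a linear relation among the response probabilities. Casalaina-Martin, Frongillo, Morgan, and Waggoner (2017) similarly connect losses based on several observations to algebraic level sets. To our knowledge, the classification over all set sizes and the rates indexed by $k$ are new, even for a constant effect.

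Section 2 gives the framework. Section 3 presents the classification, a combining algorithm, and the risk bounds. Section 4 applies them to common scales, and Section 5 concludes. Proofs are in the Appendix.

## 2. FRAMEWORK

We observe $n$ independent matched sets. Set $i$ has a covariate $\mathbf U_i$, drawn from an unknown distribution $P_{\mathbf U}$ on a unit cube and shared by $r\ge1$ treated and $s\ge1$ control units. Given $\mathbf U_i$, the numbers of successes in the two arms are independent, with

$$X_i\sim\mathrm{Bin}(r,f_t(\mathbf U_i)),\qquad X_i'\sim\mathrm{Bin}(s,f_c(\mathbf U_i)).$$

The functions $f_t$ and $f_c$ are measurable and take values in a known compact interval $I\subset(0,1)$ of positive length. No smoothness is assumed.

The link $g$ is real analytic on $(0,1)$, with $g'>0$. Write $V=1/g'$ and $m(p,q)=g(p)-g(q)$. The target is

$$\Delta(\mathbf u)=m(f_t(\mathbf u),f_c(\mathbf u)).$$

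It is a causal contrast if assignment is unconfounded given $\mathbf U$. It takes values in $[-\ell,\ell]$, where $\ell$ is the length of $g(I)$.

The candidates $\Delta_1,\dots,\Delta_J$ are fixed functions with values in $[-\ell,\ell]$, for example estimates from a separate training sample. Let $\|\cdot\|$ be the $L_2(P_{\mathbf U})$ norm, and define

$$R(n,J,\varepsilon)=\sup_{\Delta_1,\dots,\Delta_J}\ \inf_{\widehat\Delta}\ \sup\ E\|\widehat\Delta-\Delta\|^2 .$$

The infimum is over all estimators. The inner supremum is over all $(P_{\mathbf U},f_t,f_c)$ with $\min_j\|\Delta_j-\Delta\|^2\le\varepsilon$. Throughout, $2\le J\le e^n$ and $0\le\varepsilon\le1$. Positive constants $c,C$ depend only on $g,I,r,s$.

A polynomial $Q(p,q)=\sum c_{ab}p^aq^b$ has *type* $(r,s)$ if its degree is at most $r$ in $p$ and at most $s$ in $q$. For such a polynomial,

$$\widetilde Q(X,X')=\sum c_{ab}\frac{\binom Xa\binom{X'}b}{\binom ra\binom sb}$$

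is conditionally unbiased for $Q(f_t,f_c)$ and is bounded by $|Q|_1=\sum|c_{ab}|$.

A nonempty level curve $\Gamma_\tau=\{(p,q)\in(0,1)^2:m(p,q)=\tau\}$ is the graph of

$$p=\Phi_\tau(q)=g^{-1}(g(q)+\tau).$$

The map $\Phi_\tau$ is the time-$\tau$ flow of the equation $\dot q=V(q)$.

**Definition 1.** The *matching order* $d$ of $g$ is the least integer such that every $\Gamma_\tau$ lies in the zero set of some nonzero polynomial of type $(d,d)$. If there is no such integer, $d=\infty$. When $g'$ is an algebraic function, $k$ denotes its degree over the rational functions, and $\beta=\min(1,2/k)$.

## 3. COMBINING WITH MATCHED SETS

### 3.1. The Possible Links

The upper bound requires level curves to be separated by polynomials. Let $V_{\min}$ and $V_{\max}$ be the extreme values of $V$ on $I$.

**Definition 2.** Suppose that $d<\infty$ and $g'$ is algebraic. The interval $I$ is *regular* if there are $\Lambda>V_{\max}/V_{\min}$ and real polynomials $P_\tau$ of type $(d,d)$, $0<\tau<\ell$, such that $|P_\tau|_1\le C$ and, on $I^2$,

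$$|P_\tau|\le C|m-\tau|(|m|+\tau)^{k-1},\tag{1}$$

$$P_\tau\ge c(m-\tau)\tau^{k-1}\quad\text{when }\tau<m<\Lambda\tau.\tag{2}$$

The region in (2) is connected, so it is enough to verify (2) for $|P_\tau|$ and then choose the sign. The admissible pairs $(\tau,P_\tau)$ form a closed set with compact sections, so $P_\tau$ can be chosen measurably in $\tau$.

**THEOREM 1.**

(a) *The order $d$ is finite if and only if $\chi\circ g$ is an algebraic function, where $\chi(x)$ is $x$, or $e^{\alpha x}$ for some complex $\alpha\ne0$, or a Weierstrass elliptic function $\wp(x)$. In that case $g'$ is algebraic and $k\le d$.*

(b) *We have $d=1$ if and only if $1/g'$ is a polynomial of degree at most two. In that case every interval is regular.*

(c) *If $d<\infty$, all but finitely many points of $(0,1)$ have a neighborhood in which every interval is regular.*

The condition in (b) is the one that defines the canonical links of the exponential families with quadratic variance function (Morris, 1982). Among these links, only the logit maps $(0,1)$ onto the real line, up to an affine transformation. This agrees with Chamberlain's result.

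### 3.2. The Algorithm

Suppose that $\min(r,s)\ge d$ and $I$ is regular. Fix $\Lambda_0\in(V_{\max}/V_{\min},\Lambda)$ and a small constant $\kappa>0$, specified in the proof of Lemma A.2. For $\tau<\tau'$ in $[-\ell,\ell]$ with $\tau+\tau'\ge0$, put $\delta=\tau'-\tau$ and

$$Q_{\tau,\tau'}=\begin{cases}\delta\,\tau^{1-k}P_\tau-\kappa\delta^2&\text{if }\tau'\le\Lambda_0\tau,\\ \delta\{p-q-V_{\max}\max(\tau,0)\}-\kappa\delta^2&\text{otherwise.}\end{cases}\tag{3}$$

Set $Q_{\tau',\tau}=-Q_{\tau,\tau'}$. When $\tau+\tau'<0$, set $Q_{\tau,\tau'}(p,q)=Q_{-\tau,-\tau'}(q,p)$. Positive values of $\widetilde Q_{\tau,\tau'}$ favor $\tau'$ over $\tau$. These statistics take the place of paired differences.

**Step 1.** For each pair of candidates, compute
$$D_{jl}^2=\frac1n\sum_{i=1}^n\{\Delta_j(\mathbf U_i)-\Delta_l(\mathbf U_i)\}^2.$$

**Step 2.** If $D_{jl}>0$, retain the sets with $|\Delta_j(\mathbf U_i)-\Delta_l(\mathbf U_i)|\ge D_{jl}/2$ and compute
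$$S_{jl}=\frac1n\sum_{i\text{ retained}}\widetilde Q_{\Delta_j(\mathbf U_i),\Delta_l(\mathbf U_i)}(X_i,X_i').$$
Say that $l$ beats $j$ if $S_{jl}\ge0$.

**Step 3.** Let $\rho_j$ be the largest $D_{jl}$ among the candidates $l$ that beat $j$, or zero if there are none.

**Step 4.** Return $\widehat\Delta=\Delta_{\hat\jmath}$, where $\hat\jmath$ minimizes $\rho_j$.

Steps 3 and 4 are the tournament of Birgé (2006).

### 3.3. Risk Bounds

**THEOREM 2.** *If $\min(r,s)\ge d$ and $I$ is regular, the algorithm satisfies*

$$E\|\widehat\Delta-\Delta\|^2\le C\left\{\min_j\|\Delta_j-\Delta\|^{2\beta}+\Big(\frac{\log J}n\Big)^{1/k}\right\}.$$

For candidates fitted on a training sample, Jensen's inequality gives the same bound with their risks in place of their squared errors. By convexity, the output may then be averaged over random splits. The next result applies to all estimators, including all weighted combinations.

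**THEOREM 3.** *Let $I$ be any interval, regular or not.*

(a) *If $\min(r,s)<d$, then $R(n,2,0)\ge c$ for every $n$.*

(b) *If $\min(r,s)\ge d$, then $R(n,J,\varepsilon)\ge c\{\varepsilon^\beta+(\log J/n)^{1/k}\}$.*

Thus Theorem 2 is optimal in $n$, $J$, and $\varepsilon$ simultaneously. Once the sets are large enough, a further fixed increase in their size does not change the rate.

Say that *adaptation holds with remainder* $\psi(n,J)$ if, for some constant $K$, every collection of candidates has an estimator satisfying

$$E\|\widehat\Delta-\Delta\|^2\le K\min_j\|\Delta_j-\Delta\|^2+K\psi(n,J)$$

for all $(P_{\mathbf U},f_t,f_c)$.

**COROLLARY 1.** *If $\min(r,s)<d$ or $k\ge3$, no remainder can tend to zero, even for $J=2$. If $\min(r,s)\ge d$ and $I$ is regular, the optimal remainder has order $\log J/n$ when $k=1$ and order $\sqrt{\log J/n}$ when $k=2$.*

The same arguments cover the estimation of a common effect from many small $2\times2$ tables.

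**COROLLARY 2.** *Suppose that $\Delta$ is an unknown constant, $\min(r,s)\ge d$, and $I$ is regular. The minimax mean squared error for this constant has order $n^{-1/k}$.*

## 4. APPLICATION: COMMON EFFECT SCALES

**PROPOSITION 1.** *The values of $d$ and $k$ are as shown in Table 1. For each link in the table with $d<\infty$, every interval is regular.*

**TABLE 1.** Minimax risk when $\min(r,s)\ge d$. For smaller sets the risk is bounded away from zero.

| Scale | $g(p)$ | $d$ | $k$ | Order of $R(n,J,\varepsilon)$ |
|---|---|---|---|---|
| Risk difference | $p$ | 1 | 1 | $\varepsilon+\log J/n$ |
| Log risk ratio | $\log p$ | 1 | 1 | $\varepsilon+\log J/n$ |
| Log odds ratio | $\log\{p/(1-p)\}$ | 1 | 1 | $\varepsilon+\log J/n$ |
| Arcsine | $2\arcsin\sqrt p$ | 2 | 2 | $\varepsilon+\sqrt{\log J/n}$ |
| Power $\lambda=a/b\neq0$, in lowest terms with $b\ge1$ | $p^\lambda/\lambda$ | $\lvert a\rvert b$ | $b$ | $\varepsilon^{\min(1,2/b)}+(\log J/n)^{1/b}$ |
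| Irrational power, probit, complementary log-log | | $\infty$ | | 1 for all fixed $r,s$ |

The arcsine scale shows where the slower rates come from. A polynomial that vanishes on $\Gamma_\tau$ must vanish on a whole ellipse, and this ellipse also contains $\Gamma_{-\tau}$. Near the null effect, the available contrast therefore behaves like $m^2-\tau^2$. The linear contrast $p-q$ reveals the sign of the effect, but gives its size only up to an unknown baseline factor. In general, $k$ branches of the curve merge at the null, and the signal separating two nearby effects of size $\tau$ is at most of order $\tau^k$.

## 5. CONCLUSION

With an unrestricted baseline, the effect scale determines both the size of the matched sets needed to evaluate candidates and the accuracy that can be achieved. Logit and probit regressions often give similar fits, yet pairs support adaptation with remainder $\log J/n$ on the first scale, while no fixed set size guarantees consistency on the second.

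The results assume exact matches and conditionally independent responses. The lower bounds use baselines too rough to estimate, so they do not apply under smoothness restrictions in a fixed dimension. Their constants depend on $r$ and $s$ and may be small.

We have not determined the rate on irregular intervals, and such intervals exist. For $g(p)=z+\sqrt{1+z^2}$ with $z=p-\frac12$, the algebraic curve containing $\Gamma_\tau$ crosses itself at $(\frac{1+\tau}2,\frac{1-\tau}2)$, which rules out (2) when $\frac12$ is interior to $I$.

## APPENDIX: PROOFS

Put $F=g^{-1}$. Each $\Gamma_\tau$ is a connected analytic arc, so the complex polynomials vanishing on it form a prime ideal. If this ideal is nonzero, it is generated by one irreducible polynomial, which can be taken real. We call it the minimal polynomial of $\Gamma_\tau$.

### A.1. Proof of Theorem 1

**LEMMA A.1.** *If $\min(r,s)<d$, only countably many nonempty curves $\Gamma_\tau$ lie in the zero set of a nonzero polynomial of type $(r,s)$.*

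**Proof.** Consider the Wronskian in $y$ of the functions $F(y+\tau)^aF(y)^b$, $a\le r$, $b\le s$. It is analytic in $(y,\tau)$ on a convex open set. It vanishes for all $y$ at a given $\tau$ exactly when $\Gamma_\tau$ lies on a curve of type $(r,s)$.

If this happens for uncountably many $\tau$, the Wronskian vanishes identically. Every $\Gamma_\tau$ then lies on a curve of type $(r,s)$. Exchanging $p$ and $q$ maps $\Gamma_{-\tau}$ to $\Gamma_\tau$, so it also lies on a curve of type $(s,r)$. Its minimal polynomial divides both polynomials, which gives $d\le\min(r,s)$. ∎

We use the following theorem of Weierstrass (see Phragmén, 1885; Hancock, 1910). *If $F$ is nonconstant and holomorphic near zero, and $F(y+t)$, $F(y)$, $F(t)$ satisfy a nonzero polynomial identity, then $F(x)$ is an algebraic function of $x$, of $e^{\alpha x}$, or of some $\wp(x)$.*

**Part (a).** For each of the three kinds of $\chi$, the translate $\chi(y+\tau)$ is algebraic over $\mathbb C(\chi(y))$. We may therefore add a constant to $g$ and assume that its range contains zero.

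If $\chi\circ g$ is algebraic, then $F(y+\tau)$ and $F(y)$ are both algebraic over $\mathbb C(\chi(y))$. Hence every $\Gamma_\tau$ lies on an algebraic curve. One type must serve uncountably many $\tau$, and Lemma A.1 gives $d<\infty$.

Conversely, let $d<\infty$. For $y,t$ near zero, form the row vector

$$w(y,t)=\big(F(y+t)^aF(y)^b\big)_{0\le a,b\le d}.$$

Let $h$ be the maximum over $t$ of the dimension spanned by these vectors as $y$ varies. Then $h<(d+1)^2$. Choose $y_1,\dots,y_h$ and $h$ columns whose minor is not identically zero in $t$. Border this minor with the row $w(y,t)$ and one further column. The resulting determinant vanishes identically, so

$$\sum c_{ab}(t)F(y+t)^aF(y)^b=0.$$

The coefficients are polynomials in $F(y_1+t),\dots,F(y_h+t)$ and are not all zero. Each $F(y_i+t)$ is algebraic over $\mathbb R(F(t))$, because $\Gamma_{y_i}$ lies on an algebraic curve. The powers of $F(y)$ are linearly independent over functions of $t$, so the relation is a nontrivial equation for $F(y+t)$. Thus $F(y+t)$ is algebraic over $\mathbb R(F(y),F(t))$, and Weierstrass's theorem applies.

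Since $\chi'^2$ is a polynomial in $\chi$, the function $\chi'\circ g$ is also algebraic. So is $g'=(\chi\circ g)'/(\chi'\circ g)$. The inequality $k\le d$ is obtained in part (c).

**Part (b).** If $d=1$, each $\Phi_\tau$ is fractional linear and satisfies $2\Phi_\tau'\Phi_\tau'''=3(\Phi_\tau'')^2$. Substituting $\Phi_\tau(q)=q+\tau V(q)+O(\tau^2)$ gives $V'''=0$.

Conversely, let $V=v_0+v_1q+v_2q^2$. The flow of this Riccati equation is

$$\Phi_\tau(q)=\frac{a_\tau q+b_\tau}{c_\tau q+e_\tau},\qquad\begin{pmatrix}a_\tau&b_\tau\\c_\tau&e_\tau\end{pmatrix}=\exp\left\{\tau\begin{pmatrix}v_1/2&v_0\\-v_2&-v_1/2\end{pmatrix}\right\}.$$

Hence $d=k=1$. Take $P_\tau=p(c_\tau q+e_\tau)-(a_\tau q+b_\tau)$. It is Lipschitz in $\tau\in[-\ell,\ell]$ and vanishes at $\tau=m$, which proves (1).

For $0\le\tau\le m$, we have $\Phi_\tau(q)\in I$. The denominator is then nonzero, and it is bounded away from zero by compactness. Thus $|P_\tau|\ge c\{p-\Phi_\tau(q)\}\ge c'(m-\tau)$, which proves (2).

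**Part (c).** *Branches of the link.* Let $\Omega$ be the discrete group of periods of $\chi$. Because $g'$ is algebraic, $g$ continues analytically along every path avoiding a finite set $\mathcal S\subset\mathbb C$. The pair $(\chi,\chi')$ determines its argument modulo $\Omega$, and $\chi\circ g$ and $\chi'\circ g$ are algebraic. There are therefore only finitely many continuations $g_1=g,g_2,\dots$ at a given point, modulo constants in $\Omega$.

Enlarge $\mathcal S$ by finitely many points so that two conditions hold outside it. First, $g_j-g_l\notin\Omega$ for $j\ne l$. Second, the $k$ conjugates $V_1=V,\dots,V_k$ of $V$ have distinct, finite, nonzero values.

Fix $q_0\in(0,1)\setminus\mathcal S$, and let $\Phi^j_\tau$ be the local flow of $V_j$. There are a disc $\mathbb D$ centered at $q_0$ and a number $\tau_0>0$ such that, for $p,q\in\mathbb D$ and $0<\tau\le\tau_0$, the relation

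$$g_j(p)-g_l(q)-\tau\in\Omega\tag{4}$$

forces $j=l$ and $g_j(p)-g_j(q)=\tau$. It therefore places $(p,q)$ on one of the $k$ graphs $p=\Phi_\tau^i(q)$. Since $\Phi^i_\tau(q)=q+\tau V_i(q)+O(\tau^2)$, we may also arrange that

$$|\Phi^i_\tau(q)-\Phi^j_\tau(q)|\ge c\tau,\qquad i\ne j,\quad q\in\mathbb D.\tag{5}$$

*Zeros of the minimal polynomial.* Let $P_\tau$ be the minimal polynomial of $\Gamma_\tau$, scaled so that $|P_\tau|_1=1$. For each $j$, fix a loop carrying $V$ to $V_j$. For small $\tau$, the identity $P_\tau(\Phi_\tau(q),q)=0$ continues along all of these loops. Hence $P_\tau$ vanishes on all $k$ graphs. In particular, $k\le d$.

It has no other zeros in $\mathbb D^2$. Indeed, by irreducibility every branch $p(q)$ of $P_\tau=0$ is a continuation of $\Phi_\tau$. The path can be chosen so that both $q$ and $p(q)$ avoid $\mathcal S$. The identity $g(p(q))-g(q)=\tau$ continues along this path and yields (4). This covers all but finitely many zeros, and the rest follow by continuity.

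For all but finitely many $q$, the roots of $P_\tau(\cdot,q)$ are simple. Consequently,

$$P_\tau(p,q)=E_\tau(p,q)\prod_{j=1}^k\{p-\Phi^j_\tau(q)\},\tag{6}$$

where $E_\tau$ is holomorphic on $\mathbb D^2$. It has at most finitely many zeros there, and hence none, since zeros in two complex variables are never isolated.

*Uniform bounds.* Let $\mathbb D$ have radius $3\varrho$. For small $\tau$, the product in (6) is bounded away from zero when $|p-q_0|=2\varrho$ and $|q-q_0|\le\varrho$. By the maximum principle, the functions $E_\tau$ are uniformly bounded on the enclosed bidisc. By Montel's theorem they form a normal family.

No limit of this family is identically zero, because $|P_\tau|_1=1$. By Hurwitz's theorem, no limit has a zero. Thus $c\le|E_\tau|\le C$ on the bidisc of radius $\varrho/2$, uniformly in small $\tau$.

For real $p,q$ near $q_0$, we have $p=\Phi^1_m(q)$. The first factor of the product in (6) has exact order $|m-\tau|$, and each other factor is at most $C(|m|+\tau)$ in modulus. This proves (1). By (5), each other factor has modulus at least $c\tau-C|m-\tau|$. This proves (2) for some $\Lambda>1$ that does not depend on $I$. In a sufficiently small neighborhood of $q_0$, every interval has $V_{\max}/V_{\min}<\Lambda$ and $\ell\le\tau_0$, and is therefore regular. ∎

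### A.2. Proof of Theorem 2

**LEMMA A.2.** *For sufficiently small $\kappa$, the following holds for all distinct $\tau,\tau'\in[-\ell,\ell]$. With $\delta=|\tau-\tau'|$ and $\omega(e)=\delta|e|+\delta^{2-k}|e|^k$,*

$$|Q_{\tau,\tau'}|_1\le C\delta^{2-k},\qquad Q_{\tau,\tau'}\le-\kappa\delta^2+C\omega(m-\tau)\quad\text{on }I^2.$$

**Proof.** By the symmetries in the definition, it is enough to treat (3), provided we also prove

$$Q_{\tau,\tau'}\ge\kappa\delta^2-C\omega(m-\tau').\tag{7}$$

Write $e=m-\tau$ and $e'=m-\tau'$.

In the first case of (3), $\delta\le(\Lambda_0-1)\tau$. This gives the coefficient bound, and with (1) it gives $|\delta\tau^{1-k}P_\tau|\le C\omega(e)$. The upper bound follows.

For (7), choose $\gamma\in(0,\frac12]$ with $(1+\gamma)\Lambda_0<\Lambda$. If $|e'|\le\gamma\delta$, then $\tau+\delta/2\le m<\Lambda\tau$. By (2), $\delta\tau^{1-k}P_\tau\ge c\delta^2/2$, and (7) holds when $\kappa\le c/4$. If $|e'|>\gamma\delta$, both $\omega(e)$ and $\delta^2$ are at most $C\omega(e')$, so (7) again holds.

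In the second case the coefficient bound is immediate. By the mean value theorem, $p-q=m\bar V$ for some $\bar V\in[V_{\min},V_{\max}]$. Therefore

$$\Big(V_{\min}-\frac{V_{\max}}{\Lambda_0}\Big)\tau'-V_{\max}|e'|\ \le\ p-q-V_{\max}\max(\tau,0)\ \le\ V_{\max}|e|.$$

Since $\tau'\ge\delta/2$, both inequalities hold when $4\kappa\le V_{\min}-V_{\max}/\Lambda_0$. ∎

Now fix $j$ and condition on the covariates. Let

$$e_i=\Delta(\mathbf U_i)-\Delta_j(\mathbf U_i),\qquad\varepsilon_n=\frac1n\sum_ie_i^2.$$

For a competitor $l$, write $D=D_{jl}>0$ and $\delta_i=|\Delta_j(\mathbf U_i)-\Delta_l(\mathbf U_i)|$. The retained sets contribute at least $3D^2/4$ to $n^{-1}\sum\delta_i^2$. Lemma A.2 and the Cauchy–Schwarz inequality give

$$E(S_{jl}\mid\mathbf U_1,\dots,\mathbf U_n)\le-\tfrac34\kappa D^2+CD\sqrt{\varepsilon_n}+C\,1_{\{k\ge2\}}D^{2-k}\varepsilon_n.$$

For $k\ge2$, we used $\delta_i\ge D/2$ and $|e_i|^k\le Ce_i^2$. Since $\varepsilon_n\le4\ell^2$, the right side is at most $-\kappa D^2/2$ whenever $D^2\ge C_1\varepsilon_n^\beta$, for a sufficiently large $C_1$.

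The summands are conditionally independent, and the $i$th is bounded by $C\delta_iD^{1-k}$. The squares of these bounds sum to at most $CnD^{4-2k}$. By Hoeffding's inequality, such a competitor beats $j$ with probability at most $\exp(-cnD^{2k})$. Hence

$$P(\rho_j^2>C_1\varepsilon_n^\beta+x)\le\min\{1,Je^{-cnx^k}\}.$$

Integrating over $x$ and applying Jensen's inequality, we obtain

$$E\rho_j^2\le C\{\|\Delta_j-\Delta\|^{2\beta}+(\log J/n)^{1/k}\}.$$

Unless $D_{j\hat\jmath}=0$, one of $j$ and $\hat\jmath$ beats the other. Thus $D_{j\hat\jmath}\le\max(\rho_j,\rho_{\hat\jmath})=\rho_j$.

Finally, let $\xi=\max_l\{\|\Delta_l-\Delta_j\|^2-2D_{jl}^2\}$. The multiplicative Chernoff bound for variables in $[0,4\ell^2]$ gives $P(\xi>x)\le J\exp\{-nx/(32\ell^2)\}$. Hence $E\xi\le C\log J/n$. The theorem follows from

$$\|\widehat\Delta-\Delta\|^2\le4\rho_j^2+2\xi+2\|\Delta_j-\Delta\|^2.\qquad∎$$

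### A.3. Proof of Theorem 3

For a probability measure $\mu$ on $I^2$, let $v(\mu)$ be the vector of its moments $\int p^aq^b\,d\mu$ with $a\le r$, $b\le s$, and $(a,b)\ne(0,0)$. Let $M_\mu$ be the law of $(X,X')$ when $(p,q)\sim\mu$. Its cell probabilities are affine in $v(\mu)$ and bounded away from zero. Therefore

$$\mathrm{KL}(M_\mu,M_{\mu'})\le C|v(\mu)-v(\mu')|^2.\tag{8}$$

We realize these mixtures as follows. Take $P_{\mathbf U}$ uniform and divide the cube into $L$ cells of equal mass. Make $(f_t,f_c)$ constant on each cell, drawing its value independently from a prescribed measure. With probability at least $1-n^2/L$, all sets fall in different cells. Estimators may be truncated to $[-\ell,\ell]$, so the loss is bounded. Letting $L\to\infty$, we may therefore compute as though every set had its own independent draw.

**Part (a).** By Lemma A.1, there is $\tau\in(-\ell,\ell)$ for which the $N=(r+1)(s+1)$ monomials are linearly independent on the arc of $\Gamma_\tau$ interior to $I^2$. Choose $q_1,\dots,q_N$ on this arc so that the matrix

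$$A(\tau)=\big(\Phi_\tau(q_i)^aq_i^b\big)_{(a,b),i}$$

is invertible. Let $\pi$ be the uniform probability vector. For $\tau'\ne\tau$ close to $\tau$, the vector $\pi'=A(\tau')^{-1}A(\tau)\pi$ is positive. The row $(0,0)$ shows that it sums to one.

We thus have measures on $\Gamma_\tau$ and $\Gamma_{\tau'}$ with equal moments. They give the same law of the data, while $\Delta$ equals the constant $\tau$ under one and $\tau'$ under the other. With these constants as candidates, $R(n,2,0)\ge(\tau-\tau')^2/4$.

**Part (b).** We match moments near the null, as is done for finite mixtures (e.g., Heinrich and Kahn, 2018).

**LEMMA A.3.** *There is $\theta>1$ such that, for all small $\tau>0$, there are probability measures $\mu$ on $\Gamma_\tau\cap I^2$ and $\mu'$ on $\Gamma_{\theta\tau}\cap I^2$ with $|v(\mu)-v(\mu')|\le C\tau^k$.*

**Proof.** The function $Z(q,\tau,\theta)=\{\Phi_{\theta\tau}(q)-q\}/\tau$ extends continuously to $\tau=0$, with value $\theta V(q)$. Since $V$ has degree $k$, the functions $V(q)^aq^b$ with $0\le a<k$ and $0\le b\le r+s$ are linearly independent. We can therefore choose $k(r+s+1)$ interior points $q_i$ of $I$ such that

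$$A(\tau,\theta)=\big(Z(q_i,\tau,\theta)^aq_i^b\big)_{(a,b),i}$$

is invertible at $(0,1)$.

Let $\pi$ be uniform. For a fixed $\theta>1$ close to one and all small $\tau$, the vector $\pi'=A(\tau,\theta)^{-1}A(\tau,1)\pi$ is a probability vector. Put mass $\pi_i$ at $(\Phi_\tau(q_i),q_i)$ to define $\mu$, and mass $\pi_i'$ at $(\Phi_{\theta\tau}(q_i),q_i)$ to define $\mu'$.

The integrals of $(p-q)^aq^b$, $b\le r+s$, agree for $a<k$ and are $O(\tau^k)$ for $a\ge k$. These functions span all polynomials of type $(r,s)$. ∎

*The term $(\log J/n)^{1/k}$.* Divide the cube into $B=\min(\lfloor\log_2J\rfloor,n)$ blocks of equal mass. The candidates are the $2^B$ functions equal to $\tau$ or $\theta\tau$ on each block, repeated if necessary. Draw the cells in each block from $\mu$ or $\mu'$ accordingly. Then $\Delta$ is always one of the candidates.

By (8), changing one block changes the law of the data by a Kullback–Leibler divergence of at most $Cn\tau^{2k}/B$. Take $\tau=c_0(B/n)^{1/(2k)}$ with $c_0$ small. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives

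$$R(n,J,0)\ge c\tau^2\ge c'(\log J/n)^{1/k}.$$

*The term $\varepsilon$.* Use the candidate zero, and let $\Delta=\pm\min(\sqrt\varepsilon,\ell/2)$ with independent random signs on the cells. At most $n$ cells are observed. Letting $L\to\infty$ gives $R\ge\min(\varepsilon,\ell^2/4)\ge c\varepsilon$.

*The term $\varepsilon^{2/k}$ for $k\ge3$.* The set of all moment vectors $v(\nu)$ has nonempty interior, because the monomials are linearly independent on $I^2$. Put $\eta=C_2\tau^k$. For large $C_2$ and small $\tau$, there are thus probability measures $\nu,\nu'$ on $I^2$ with

$$\eta\{v(\nu')-v(\nu)\}=(1-\eta)\{v(\mu)-v(\mu')\}.$$

The measures $(1-\eta)\mu+\eta\nu$ and $(1-\eta)\mu'+\eta\nu'$ give the same law of the data.

For small $\varepsilon>0$, choose $\tau$ so that $4\ell^2\eta=\varepsilon/2$, and use the constant candidates $\tau$ and $\theta\tau$. By the law of large numbers over the cells, $\|\Delta-\tau\|^2\le\varepsilon$ with probability tending to one under the first measure. The same holds for $\theta\tau$ under the second. An estimator with maximum risk $R'$ must therefore satisfy

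$$\tfrac12(\theta-1)^2\tau^2\le E\|\widehat\Delta-\tau\|^2+E\|\widehat\Delta-\theta\tau\|^2\le4R'+4\varepsilon.$$

Since $\tau^2$ is a constant multiple of $\varepsilon^{2/k}$ and $k\ge3$, we obtain $R'\ge c\varepsilon^{2/k}$ for small $\varepsilon$. Monotonicity in $\varepsilon$ covers the remaining values. ∎

### A.4. Proofs of the Corollaries

Adaptation implies $R(n,J,\varepsilon)\le K\varepsilon+K\psi(n,J)$. Taking $\varepsilon=0$ in Theorem 3 gives the lower bounds in Corollary 1, except when $k\ge3$. In that case, fix $\varepsilon$ so small that $c\varepsilon^{2/k}>K\varepsilon$. The upper bounds follow from Theorem 2.

For Corollary 2, the construction with $B=1$ gives the lower bound. For the upper bound, let $\tau$ be the true effect and $v_0$ the true moment vector. Let $\bar v$ be the sample average of the unbiased estimates of these moments. Choose $\hat\tau$ and a probability measure $\hat\mu$ on $\Gamma_{\hat\tau}\cap I^2$ to minimize $|v(\hat\mu)-\bar v|$. Then $|v(\hat\mu)-v_0|\le2|\bar v-v_0|$.

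Put $\delta=|\hat\tau-\tau|$, and suppose $\delta>0$. By Lemma A.2, $Q_{\tau,\hat\tau}$ is at most $-\kappa\delta^2$ on $\Gamma_\tau\cap I^2$ and at least $\kappa\delta^2$ on $\Gamma_{\hat\tau}\cap I^2$. Hence $2\kappa\delta^2\le C\delta^{2-k}|\bar v-v_0|$, and

$$E\delta^2\le C\,E|\bar v-v_0|^{2/k}\le Cn^{-1/k}.\qquad∎$$

### A.5. Proof of Proposition 1

The first three rows follow from Theorem 1(b). Below, write $x=g(p)$ and $y=g(q)$.

*Arcsine.* Here $g'=\{p(1-p)\}^{-1/2}$, so $k=2$ and $d\ge2$. Take

$$\begin{aligned}P_\tau&=\{\cos\tau-\cos(x-y)\}\{\cos\tau-\cos(x+y)\}\\&=\cos^2\tau-2\cos\tau\cos x\cos y+\cos^2x+\cos^2y-1.\end{aligned}$$

This has type $(2,2)$, since $\cos x=1-2p$ and $\cos y=1-2q$. Thus $d=2$. The first factor equals $2\sin\frac{m+\tau}2\sin\frac{m-\tau}2$. When $m\ge\tau>0$, the second is at least $2\sin x\sin y\ge c$. Since $\ell<\pi$, (1) and (2) hold for every $\Lambda$.

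*Rational powers.* The function $g'=p^{a/b-1}$ has degree $b$. With $\zeta=e^{2\pi i/b}$, take

$$P_\tau=\prod_{j,l=0}^{b-1}(\zeta^jx-\zeta^ly-\tau).$$

This is a real polynomial of degree $b$ in each of $x^b$ and $y^b$. After multiplication by $(pq)^{|a|b}$ when $a<0$, it has type $(|a|b,|a|b)$.

The factors with $j=l$ multiply to $\pm(m^b-\tau^b)$, and the others are bounded on $I^2$. For $j\ne l$,

$$|\zeta^jx-\zeta^ly|^2=m^2+2xy\{1-\cos(2\pi(j-l)/b)\}\ge m^2+c.$$

These other factors are therefore bounded away from zero when $m\ge\tau>0$. This proves (1) and (2) for every $\Lambda$.

It remains to show $d\ge|a|b$. Replacing $p$ and $q$ by their reciprocals if necessary, assume $a>0$. Parametrize a level curve by $q=t^b$ and $p=(t^a+z)^{b/a}$, with $z\ne0$. Continuation around a root of $t^a+z$ multiplies $p$ by a primitive $a$th root of unity. A polynomial vanishing on the curve must therefore vanish at every $(p,t^b)$ with $p^a=(t^a+z)^b$.

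For all but finitely many $q$, the $b$ choices of $t$ give $b$ distinct nonzero values of $(t^a+z)^b$. The polynomial thus has at least $ab$ roots in $p$.

*The remaining links.* By Puiseux's theorem, a positive algebraic function on $(0,1)$ behaves at each endpoint like a constant times a rational power of the distance to that endpoint. This fails for $p^{\lambda-1}$ with $\lambda$ irrational. It fails for the probit link, where $g'(p)\sim\{p\sqrt{2\log(1/p)}\}^{-1}$ as $p\downarrow0$. It also fails for the complementary log-log link, where $g'(p)=\{(1-p)\log(1/(1-p))\}^{-1}$. By Theorem 1(a), $d=\infty$ in all three cases. ∎
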